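\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Cutting a Cake for Large Groups: \\ How Many Players Must Be Asked?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hungry players with closed preferences can always be split into groups of prescribed sizes, each receiving one interval of a cake, so that nobody is envious. We ask how many of the $n$ players must be consulted in order to place the cuts, if a small fixed fraction may be left envious and each player tolerates an error of $\delta$ in the cuts. For a fixed number of groups of comparable sizes and players with monotone valuations, the answer has order $1$ for two groups, $\min\{n,\log\log(1/\delta)\}$ for three or four, and $\min\{n,\log(1/\delta)\}$ for five or more. We also determine the order for two wider classes of preferences.
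\end{abstract}

\section{Introduction.}

A city has sold 30{,}000 passes for its skating rink. To keep the ice from getting crowded, the manager will cut the season into three consecutive periods and admit 10{,}000 pass holders to each. She knows that the dates and the groups can be chosen so that nobody would rather skate in another period. But the dates must be printed now, and she cannot interview 30{,}000 people about every possible calendar. She would like to poll a few of them, and she will be content if, when registration opens, nearly everybody can be placed in a favorite period.

Pollsters know that a sample of fixed size predicts an election, however large the electorate. In this note, we show that the manager's problem is different. With three or more periods and customers who tolerate no error in the dates, she may have to ask a constant fraction of them. If they tolerate a small error, far fewer interviews suffice, and we determine how many up to a constant factor.

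\section{Cake Cutting.}

The cake is the interval $[0,1]$. A \emph{partition} into $m$ pieces is given by cuts $0=c_0\le c_1\le\dots\le c_m=1$. Piece $j$ is $[c_{j-1},c_j]$, and it is called \emph{empty} if it has length zero. In every partition, each of $n$ players \emph{prefers} one or more pieces. We always make two assumptions.
\begin{enumerate}
\item \emph{Hunger.} An empty piece is never preferred.
\item \emph{Closedness.} For each $j$, the partitions in which a player prefers piece $j$ form a closed set.
\end{enumerate}
Preferences that satisfy these will be called \emph{general}. We also consider two further conditions, the second of which implies the first.
\begin{enumerate}
\item[3.] \emph{Monotone preferences.} A preferred piece remains preferred if it is replaced by a superinterval and each other piece by a subinterval.
\item[4.] \emph{Monotone valuations.} The player prefers exactly the pieces that maximize a continuous function $V$ on intervals, where $V(I)\le V(I')$ whenever $I\subseteq I'$.
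\end{enumerate}
A valuation is \emph{additive} if it is the integral of a nonnegative density.

Segal-Halevi and Suksompong extended the classical theorem on envy-free division \cite{Stromquist,Su,Woodall} from individuals to groups.

\begin{theorem}[\cite{SS}]\label{thm:groups}
Let $k_1,\dots,k_m$ be positive integers with sum $n$. For any $n$ players with general preferences, there are a partition and a division of the players into groups of sizes $k_1,\dots,k_m$ such that all members of group $j$ prefer piece $j$.
\end{theorem}

Much is known about how many \emph{queries} it takes to approximate such a partition. With monotone Lipschitz valuations, a number polylogarithmic in the precision suffices for three individuals \cite{DQS}, four \cite{HR}, and five \cite{FHLT,MS}, but not for seven or more \cite{MS}. Igarashi and Meunier \cite{IM} gave an efficient algorithm for three groups. Less is known about how many \emph{players} must be heard. In the individual setting, one player may keep her preferences secret \cite{Asada,Woodall}. The work closest to our question concerns markets: Hsu et al.~\cite{Hsu} showed that the demand at all price vectors can be estimated from a sample of buyers whose size depends only on the number of goods and on the desired statistical accuracy. We will see that cuts do not behave like prices in this respect.

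\section{Our Result.}

Fix a tolerance $\delta\ge0$. In the spirit of \cite{DQS,Su}, a player \emph{accepts} piece $j$ of a partition if she prefers piece $j$ in some partition obtained by moving each cut by at most $\delta$. A partition is \emph{good} if the players can be divided into groups of sizes $k_1,\dots,k_m$ so that all but at most $\varepsilon n$ of them accept their group's piece.

The manager interviews players one at a time, choosing them adaptively and at random if she wishes. An interview reveals the player's \emph{entire} preferences, and computation is free. She then announces a partition. The \emph{poll size} of a class of preferences is the least number of interviews that lets her announce a good partition with probability at least $2/3$, for every population in the class.

The obvious plan is to apply Theorem~\ref{thm:groups} to a random sample. The trouble is that, when two cuts move in the same direction, even an additive player can change her mind arbitrarily often. Among so many partitions, some may suit the sample by accident. The following theorem says how large a poll is needed to avoid them.

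\begin{theorem}\label{thm:main}
Fix $m\ge2$ and $\beta>0$, and then fix a sufficiently small $\varepsilon>0$. For all sufficiently large $n$, all sufficiently small $\delta\ge0$, and all group sizes $k_1,\dots,k_m\ge\beta n$, the poll size is $\Theta(\min\{n,\Lambda\})$, where $\Lambda$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cccc}
 & $m=2$ & $m=3$ & $m=4$ & $m\ge5$\\ \hline
monotone valuations & $1$ & $\log\log\frac1\delta$ & $\log\log\frac1\delta$ & $\log\frac1\delta$\\
monotone preferences & $1$ & $\log\log\frac1\delta$ & $\log\frac1\delta$ & $\log\frac1\delta$\\
general preferences & $\log\log\frac1\delta$ & $\log\frac1\delta$ & $\log\frac1\delta$ & $\log\frac1\delta$
\end{tabular}
\end{center}
For $\delta=0$ the logarithms are read as $\infty$. The implied constants depend only on $m$, $\beta$, and $\varepsilon$. If $m\ne5$, the first row also holds for additive valuations.
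\end{theorem}

In particular, for three equal groups of additive players and $\delta=0$, no poll of $o(n)$ players is enough.

Several ingredients of the proof are borrowed. Nested bisection is the main tool of the algorithms cited above. The idea of controlling only those tests that an adaptive procedure can reach is familiar from adaptive data analysis \cite{BH}. Our lower bounds draw a hidden path in a planar vector field, as in \cite{CD,HPV}. They conceal the true solution among false ones, an idea suggested by critical block sensitivity \cite{GP,HN}, and they use the standard randomized test for equality from communication complexity.

We prove the upper bounds in the next section and the lower bounds in the two after it. Throughout, $\|\cdot\|$ is the maximum norm.

\section{Small Polls.}

By Theorem~\ref{thm:groups}, $n$ interviews always suffice. In the rest of this section, the manager samples $s$ players independently and uniformly.

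For two groups with monotone preferences, she runs the protocol of \cite{SS} on the sample. Every player has a \emph{mark}, a cut at which she prefers both pieces. She then prefers piece~1 for all cuts to the right of her mark, and piece~2 for all cuts to its left. Cut at the $\lceil sk_1/n\rceil$th smallest mark in the sample. By Hoeffding's inequality, a constant $s$ ensures, with probability at least $2/3$, that at most $k_1+\varepsilon n$ marks of the population lie strictly to the left of the cut and at most $k_2+\varepsilon n$ strictly to the right. The partition is then good. In the remaining cases we may assume that $\delta>0$.

\paragraph{Excess demand.}
Let $L=\lceil1/\delta\rceil$. Given a partition $c$, draw one uniform $\xi\in[0,1)$, move every cut $c_j$ to $\lfloor Lc_j+\xi\rfloor/L$, and let each player choose her leftmost preferred piece. She accepts the corresponding piece of $c$. Let $D_j(c)$ be the expected fraction of players who choose piece $j$, minus $k_j/n$. Then $D=(D_1,\dots,D_m)$ is $O(L)$-Lipschitz, its coordinates sum to zero, and $D_j=-k_j/n$ when piece $j$ is empty.

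If $\|D(c)\|\le\varepsilon/m$, then $c$ is good. Indeed, the choice probabilities assign the players fractionally to accepted pieces, and trimming the overfull groups removes a total weight of at most $\varepsilon n$. By the integrality of maximum flows, some integral assignment does as well. The remaining players fill the vacancies.

Let $\widehat D$ be the same function computed from the sample, and let $\eta>0$ be a sufficiently small constant. Take any list of $M\ge2$ partitions that depends only on the population. By Hoeffding's inequality and a union bound, $s=O(\log M)$ ensures that, with probability at least $2/3$, we have $\|\widehat D-D\|\le\eta$ throughout the list. It therefore suffices to exhibit a short list on which this accuracy lets the manager find a partition with $\|D\|=O(\eta)$. She need not know the list.

For the bound $O(\log L)$, list all partitions whose cuts are multiples of $1/L$. By averaging, $\|\widehat D-D\|\le\eta$ everywhere. The map from the vector of lengths of the pieces to $(\widehat D_j+k_j/n)_j$ sends each face of the standard simplex into itself. By a standard consequence of Brouwer's theorem it is onto, so the manager can announce a zero of $\widehat D$.

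\paragraph{Bisection.}
Suppose that $f$ is $O(L)$-Lipschitz on an interval of bounded length, and that the manager knows an end where $f<0$ and an end where $f>0$. Exact bisection produces a list of $O(\log L)$ midpoints, the last of which has $|f|\le\eta$. Suppose that her estimate $\widehat f$ is within $\eta$ of $f$ on this list. She bisects using $\widehat f$, and stops as soon as $|\widehat f|\le2\eta$. Until then, $\widehat f$ and $f$ have the same sign. Thus she visits an initial segment of the list and stops at a point where $|f|\le3\eta$.

Taking $f=D_1$ gives the bound $O(\log\log L)$ for two groups with general preferences.

\paragraph{Three and four groups.}
Now let $m=3$ with monotone preferences, or $m=4$ with monotone valuations. Call the cuts $x$, $y$, and, if $m=4$, $z$. To avoid boundary cases, we allow any $x\in[-1,2]$: we evaluate $D$ at the nearest $\bar x\in[0,y]$, add $x-\bar x$ to $D_1$, and subtract it from $D_2$. Likewise we allow any $z\in[-1,2]$, using the nearest $\bar z\in[y,1]$ and the coordinates $D_3,D_4$. A point with $\|D\|<\beta$ is still a true partition. We extend $\widehat D$ in the same way.

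A \emph{line} is obtained by varying $x$ with the other cuts fixed. Along a line, $D_1$ is nondecreasing, $D_2$ is nonincreasing, and $D_1-D_2$ goes from negative to positive. Valuations give more. If some pieces weakly grow and all others weakly shrink, a player who chose one of the former still does so. Hence, for $m=4$,
\begin{equation}\label{eq:mono}
\begin{aligned}
&D_1+D_3\text{ and }D_1+D_4\text{ are nondecreasing in }x,\\
&D_1+D_3\text{ and }D_2+D_3\text{ are nondecreasing in }z.
\end{aligned}
\end{equation}
Suppose that, between two points of a line, $D_1$ rises by $a$ and $D_2$ falls by $b$. The changes in the other coordinates sum to $b-a$ and each is at least $-a$, so each lies in $[-a,b]$. Thus \emph{no coordinate changes by more than $D_1-D_2$ does}. The same is true of $\widehat D$.

This has two consequences. First, choose $O(1/\eta)$ points on a line, including its ends, so that $D_1-D_2$ rises by at most $\eta$ from each to the next. Accuracy $\eta$ at these points gives accuracy $O(\eta)$ on the whole line. Second, $D$ takes a single value $D^*$ at the points of a line where $D_1=D_2$, and two such functions that are within $\eta$ for all $x$ have starred values within $3\eta$. In particular, $D^*$ is $O(L)$-Lipschitz in the remaining cuts.

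After increasing $s$ by a constant factor, we may therefore list lines in place of partitions, and assume that both $\widehat D$ and $\widehat D^*$ are accurate to $\eta$ on every listed line. Once the manager finds a listed line with $\|D^*\|=O(\eta)$, she announces a point on it where $\widehat D_1=\widehat D_2$.

For $m=3$, write $D^*(y)=(h,h,-2h)$. Hunger gives $h(0)<0<h(1)$, so she bisects $h$.

For $m=4$, write $D^*(y,z)=(h,h,-h+g,-h-g)$. Then
\[
h(0,z)<0<h(1,z)\qquad\text{and}\qquad g(y,-1)<0<g(y,2).
\]
The key fact is that \emph{$g$ is nondecreasing in $z$}. To see this, let $z<z'$, and let $x,x'$ be points of the two lines where $D_1=D_2$. At both points $g=D_1+D_3=D_2+D_3$. If $x\le x'$, apply \eqref{eq:mono} to $D_1+D_3$. Otherwise apply it to $D_2+D_3=-(D_1+D_4)$.

To \emph{examine} a value $y$, the manager bisects $g(y,\cdot)$ and calls a visited point a \emph{candidate} if $|\widehat g|\le4\eta$ there. Every candidate has $|g|\le5\eta$. Let $z_y$ be the first point of the exact bisection list with $|g|\le3\eta$. This point depends only on the population, and it is always a candidate. There are three possible outcomes.
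\begin{itemize}
\item Some candidate has $|\widehat h|\le2\eta$. Then she is done. Otherwise $|h|>\eta$ at every candidate, and she knows its sign.
\item Two candidates have opposite signs of $h$. Since $|g|\le5\eta$ everywhere between them, she finishes by bisecting $h(y,\cdot)$ there.
\item All candidates have the same sign. Then she has learned the sign of $h(y,z_y)$.
\end{itemize}
She examines $y=0$ and $y=1$, and then bisects in $y$ according to the signs she learns. As these signs depend only on the population, she follows a fixed sequence of values of $y$. If she has not finished after $O(\log L)$ steps, she has $y,y'$ so close that exchanging them changes $g$ and $h$ by at most $\eta$. She also has candidates $z,z'$ with $h(y,z)<-\eta$ and $h(y',z')>\eta$. Then $h(y,z')>0$, and $|g(y,\cdot)|\le6\eta$ between $z$ and $z'$. One more bisection of $h(y,\cdot)$ finishes the search.

There are $O(\log L)$ possible values of $y$. For each, there are $O(\log^2L)$ possible pairs of ends for a bisection, each giving $O(\log L)$ midpoints. Hence a list of $O(\log^4L)$ lines suffices, and $s=O(\log\log L)$. This proves all the upper bounds.

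\section{Hiding a Zero.}

We set the cake aside for a moment. Let $d\in\{1,2\}$. A \emph{pattern} is a map $F:\{0,\dots,N\}^d\to[-2,2]^d$ such that $F_r\le0$ where the $r$th coordinate is $0$, and $F_r\ge0$ where it is $N$. A unit cell of this grid is \emph{critical} if some convex combination of the values of $F$ at its corners has norm less than $1$. A \emph{comparison} is a function $\sgn(f(i)+g(j))$, where $|f|,|g|\le N+1$ and $|f(i)+g(j)|\ge1/2$ for all $i,j$.

\begin{lemma}\label{lem:hide}
For $d\in\{1,2\}$ and $s\ge1$, there is a random secret consisting of $H$ items that determines a pattern $F$. Erasing any set of items gives a \emph{copy} of $F$, again a map from the grid to $[-2,2]^d$. The following hold.
\begin{enumerate}
\item[(a)] $H=2^{O(s)}$. Moreover, $N=2^{O(H)}$ if $d=1$, and $N=O(H^2)$ if $d=2$.
\item[(b)] For each secret and each grid point, there are at most two items such that every copy retaining them agrees with $F$ at that point.
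\item[(c)] Make $s$ copies, erasing each item from each copy independently with probability $p=1/100$. No rule that sees only these copies names a critical cell of $F$ with probability greater than $1/4$.
\item[(d)] There is an absolute constant $\kappa>0$ such that, if $d=2$, every copy $F'$ satisfies
\[
\kappa F'=\mathbb E\big[\tfrac12(w-uv,\;w+uv)\big]
\]
for some random comparison $w(i,j)$ and random functions $u(i),v(j)$ with values $\pm1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=1$. The items are the bits of a uniformly random string $\theta$ of length $H=4p^{-s}$. Identify the grid with $\{0,1\}^H\times\{-1,1\}$ in lexicographic order. Let $F(\omega,\sigma)=\omega_h-\theta_h$, where $h$ is the first position at which $\omega$ and $\theta$ differ, and let $F(\omega,\sigma)=\sigma$ if there is no such position. A copy is defined in the same way, skipping the erased positions. Properties (a) and (b) are immediate. The only critical cell joins $(\theta,-1)$ to $(\theta,1)$. If $Z$ bits are erased from all $s$ copies, those bits must be guessed. The probability of success is thus at most $\mathbb E[2^{-Z}]=(1-p^s/2)^H\le e^{-2}<1/4$.

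Now let $d=2$, and put $K=8p^{-s}$. The secret is a uniformly random directed path that starts at $0$ and visits each of $0,\dots,K-1$ once. The items are its $H=K-1$ arcs.

\emph{Roads.} Take a board of square tiles $(X,Y)$ with $0\le X,Y<K^2$. For $0\le a,b<K$, call the tile $(aK+b,\,bK+a)$ the \emph{junction} $[a,b]$. A \emph{horizontal road} joins $[a,b]$ to $[a+1,b]$ by a \emph{run} of $K$ steps to the right, followed by one step up. A \emph{vertical road} joins $[a,b]$ to $[a,b+1]$ by a run of $K$ steps up, followed by one step to the right. No row contains two horizontal runs, and no column contains two vertical runs. Tiles on horizontal runs satisfy the first of the following conditions, and tiles on vertical runs satisfy the second:
\[
\text{(R)}\ \ \big|\lfloor X/K\rfloor-(Y\bmod K)\big|\le1,
\qquad
\text{(C)}\ \ \big|\lfloor Y/K\rfloor-(X\bmod K)\big|\le1.
\]
Call a tile \emph{special} if it satisfies both, and \emph{ordinary} otherwise. Each row and each column has at most nine special tiles. All junctions and bends are special, so an ordinary tile either meets no road or is crossed straight by a single run.

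Draw an arc $a\to b$ along horizontal roads from $[a,a]$ to $[b,a]$, and then along vertical roads to $[b,b]$. Its first part has $\lfloor Y/K\rfloor=a$, and its second part has $\lfloor X/K\rfloor=b$. Hence a tile $(X,Y)$ is visited at most twice, and only by the arc leaving $\lfloor Y/K\rfloor$ and the arc entering $\lfloor X/K\rfloor$.

\emph{A vector field.} Given the set of retained arcs, we define a map $\Phi$ from the sides of the tiles to the unit circle. Start with $\Phi=(0,1)$, except on the two outer sides of tile $(0,0)$. Going down its left side and then along its bottom, let $\Phi$ make one clockwise turn at constant speed, reaching $(0,-1)$ at the corner. Whenever an arc steps from one tile to another, add a full turn on their common side, directed so as to transfer one clockwise turn from the boundary of the first tile to that of the second. On each such side, the net number of turns is made at constant speed.

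Only a bounded number of maps can occur on the boundary of a tile. For each, fix a continuous extension from the tile to $\mathbb R^2$, with values in the unit circle if the winding number is zero. On a tile that meets no road we take the constant extension, and on an ordinary tile of a run we take the extension that is constant in the direction of the run.

Divide each tile into $q\times q$ cells, where the absolute constant $q$ is so large that $\Phi$ varies by less than $1/2$ on each cell. This gives a grid with $N=qK^2$, proving (a). A grid point shared by several tiles is assigned to the upper right one. At the grid points, let $A$ and $B$ be the signs of the two coordinates of $\Phi$, with $\sgn0=1$. On every cell of a tile with winding number zero, $A$ or $B$ is constant.

This last property survives any change of $A$ at points where $\Phi=(0,\pm1)$, because $B$ is constant on all cells containing such a point. We make two changes of this kind.
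\begin{itemize}
\item In each row of tiles containing a horizontal run, extend the values of $A$ horizontally from the ordinary tiles of the run to all ordinary tiles satisfying (R). Do the same with columns, vertical runs, and (C).
\item Then set $A=1$ on the left side of the board, and $A=-1$ on the rest of its bottom side.
\end{itemize}
The copy is $(B-A,\,B+A)$, and $F$ is the copy with no erasures. Since $B=1$ on the top and right sides and $B=-1$ at the lower left corner, $F$ is a pattern. The values on a tile depend only on the two arcs named above, which proves (b).

\emph{Proof of (c).} We have $\|(b-a,b+a)\|=|a|+|b|$, so a cell on which $A$ or $B$ is constant is not critical. With all arcs present, the only tile with nonzero winding number is $[a,a]$, where $a$ is the last vertex of the path. Naming a critical cell therefore requires guessing this vertex. Reveal the set of arcs retained in each copy. If $Z$ arcs were erased from all copies, the revealed arcs form $Z+1$ paths, possibly single vertices. All orders of the $Z$ paths not containing $0$ are equally likely. Since $Z$ is binomial with parameters $K-1$ and $p^s$, the guess succeeds with probability at most
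\[
\mathbb E\big[2/(Z+1)\big]\le2/(Kp^s)=1/4.
\]

\emph{Proof of (d).} Call a function \emph{simple} if it is a linear combination of products $u(i)v(j)$ of $\pm1$-valued functions, with coefficients whose absolute values sum to $O(1)$. Sums and products of boundedly many simple functions are simple, as are bounded functions of one variable. The indicator of any equation $f(i)=g(j)$ is also simple, since it equals $\mathbb E[\chi(f(i))\chi(g(j))]$ for independent uniform signs $\chi(\cdot)$.

Each of (R) and (C) is a disjoint union of three such equations. Apart from the change where $i=0$ or $j=0$, the function $A$ depends only on $j$ where only (R) holds, depends only on $i$ where only (C) holds, and equals $1$ where neither holds. In each of the nine cases where both hold, $X$ determines $Y$. There $A$ depends only on $i$ and on the position of $j$ within its tile, which takes at most $q+1$ values. Thus $A$ is simple.

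The points with $B=-1$ lie on tiles of roads. Those on special tiles or horizontal runs form $O(1)$ intervals in each row of the grid, and the others form $O(1)$ intervals in each column. For half-integers $a(j)\le b(j)$, twice the indicator of $a(j)<i<b(j)$ equals $\sgn(i-a(j))+\sgn(b(j)-i)$, and similarly for columns. So $B$ is a sum of $O(1)$ comparisons. Padding with cancelling terms and normalizing gives $2\kappa A=\mathbb E[uv]$ and $2\kappa B=\mathbb E[w]$, as required.
\end{proof}

\section{From Patterns to Players.}

It is clear that at least one interview is always needed. For the other lower bounds, we hand out copies of a pattern to the players, in such a way that every good partition points to a critical cell.

\paragraph{Windows and scores.}
Divide the cake into $2m-1$ equal intervals, called in order home~1, window~1, home~2, \dots, window~$m-1$, home~$m$. Give each window a linear coordinate running from $-2$ to $3$. For a point $t$ of the cake, let $x_j(t)$ be its coordinate for window $j$, extended linearly and then truncated to $[0,1]$. Write $x_j=x_j(c_j)$. A partition is \emph{regular} if each cut $c_j$, $0<j<m$, is interior to window $j$.

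A player has \emph{type} $(a,b)$, where $a<b$, and \emph{score} $\phi(x_1,\dots,x_{m-1})$ if in regular partitions she prefers piece $a$ when $\phi\ge0$, piece $b$ when $\phi\le0$, and nothing else. We have three ways of constructing players.
\begin{enumerate}
\item[(i)] Suppose that $\phi$ is a sum of nondecreasing Lipschitz functions of $x_a$ and of $x_{b-1}$, and nonincreasing ones of $x_{a-1}$ and of $x_b$. Then an additive player has this score. Use the absolute derivatives of the summands as densities on the corresponding windows, halving the density on window $a$ if $a=b-1$. Put large masses on homes $a$ and $b$, with their difference chosen to give the constant term.

\item[(ii)] Given positive continuous functions $U_a(x_{a-1},x_a)$ for a nonempty set of indices $a$, let the player maximize
\[
V([t,t'])=\sum_a U_a\big(x_{a-1}(t),x_a(t')\big)\,
\frac{|[t,t']\cap\text{home }a|}{|\text{home }a|},
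\]
where $x_0$ and $x_m$ are omitted. Her preferences are hungry and closed. In a regular partition, piece $a$ is worth $U_a$, and pieces outside the set are worth $0$. If each $U_a$ is nonincreasing in $x_{a-1}$ and nondecreasing in $x_a$, then $V$ is a monotone valuation.

\item[(iii)] Suppose that $b=a+1$ and that $\phi$ is continuous, nondecreasing in $x_a$, and nonincreasing in $x_{a-1}$ and $x_{a+1}$. Let the player follow the score when all cuts lie in their closed windows. In addition, let her prefer any piece $\ell$ that contains window $\ell-1$ or window $\ell$. If some cut is outside its window, such a piece exists: consider the first cut to the right of its window, or the last cut to the left of its window. These preferences are hungry and closed. They are also monotone. Indeed, when a piece preferred by the score grows, either it comes to contain one of those windows, or the score moves weakly in its favor.
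\end{enumerate}

\paragraph{Pins and voters.}
In each of the six cases below, we single out $d$ \emph{main} cuts. Some other cuts are tied to these by \emph{pins}, who are additive by (i). The remaining players described are \emph{voters}. Each voter carries functions $f,g:[0,1]\to[-1,1]$ that are $1$-Lipschitz, with $g$ absent if $d=1$.
\begin{enumerate}
\item \emph{General preferences, $m\ge2$, $d=1$.} The main coordinate is $x_1$, and there are no pins. Voters have type $(1,2)$ and score $f(x_1)$. Use (ii) with $U_1=3+f(x_1)$ and $U_2=3$.

\item \emph{General preferences, $m\ge3$, $d=2$.} The main coordinates are $x_1,x_2$, and there are no pins. Voters have type $(1,2)$ or $(2,3)$, and score $f(x_1)+g(x_2)$. Use (ii) with only $U_2$ nonconstant.

\item \emph{Additive valuations, $m\ge3$, $d=1$.} The main coordinate is $x_1$. Pins have type $(2,3)$ and score $x_2-x_1$. Voters have type $(1,2)$ and score $x_1-x_2+f(x_1)$. Use (i).

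\item \emph{Monotone preferences, $m\ge4$, $d=2$.} The main coordinates are $x_1,x_3$. Pins have type $(2,3)$ and score $2x_2-x_1-x_3$. Voters have type $(1,2)$ or $(3,4)$, and score $x_1+x_3-2x_2+f(x_1)+g(x_3)$. Use (iii).

\item \emph{Additive valuations, $m\ge6$, $d=2$.} The main coordinates are $x_2,x_4$. Pins of types $(1,2)$, $(3,4)$, and $(5,6)$ have scores $x_1-x_2$, $2x_3-x_2-x_4$, and $x_5-x_4$. Voters of types $(2,4)$ and $(3,5)$ have the respective scores
\[
2x_3-x_1-x_4+f(x_1)+g(x_4),\qquad 2x_3-x_2-x_5+f(x_2)+g(x_5).
\]
Use (i).

\item \emph{Monotone valuations, $m\ge5$, $d=2$.} The main coordinates are $x_2,x_3$. Pins of types $(1,2)$ and $(4,5)$ have scores $x_1-x_2$ and $x_4-x_3$. Voters are given by (ii), with
\[
U_2=3+x_2-x_1+f(x_2),\qquad U_4=3+x_4-x_3+g(x_3).
\]
A \emph{three-way} voter also has $U_3=3$, while a \emph{two-way} voter has no $U_3$.
\end{enumerate}
When the pins' scores vanish, the choice of every voter is determined by $f$ and $g$ at the main coordinates. Together, the six cases cover all the lower bounds still to be proved.

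\paragraph{Squads.}
Every player will have a \emph{nominal} group. When players are sent to pieces, the \emph{surplus} of a set of players at cut $j$ is the number of its members sent to pieces $1,\dots,j$, minus the number nominally in groups $1,\dots,j$.

From a copy $F'$ we draw a \emph{ballot} $\psi$ with $\mathbb E\psi=\kappa F'$. If $d=1$, take $\psi=F'$ and $\kappa=1$. If $d=2$, take $\psi=\frac12(w-uv,w+uv)$ from Lemma~\ref{lem:hide}(d). We now form a \emph{squad} of at most eight voters whose surpluses at the main cuts equal $\psi$. For the moment, suppose that the pins' scores vanish and that $f,g$ are evaluated at a grid point.

If $d=1$, take two voters with $f=F'$, one nominally in each of groups 1 and~2. In cases 2, 4, and 5, the identity
\[
uv=\sgn(u+v-1)+\sgn(-u-v-1)+1
\]
writes each of $w-uv$ and $w+uv$ as a sum of four comparisons. Give the first four to voters of the first listed type, and the other four to voters of the second. The voters of a type $(a,b)$ are nominally split equally between groups $a$ and $b$. Each type straddles exactly one main cut, so the surpluses equal $\psi$.

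In case 6, take one two-way voter who chooses piece 2 if $w=1$ and piece 4 if $w=-1$. Add four three-way voters with
\[
(f,g)=(u,2v),\quad(-u,-2v),\quad(2u,v),\quad(-2u,-v).
\]
These four split among pieces $2,3,4$ as $(1,2,1)$ if $uv=1$, and as $(2,0,2)$ if $uv=-1$. With the five voters nominally split as $(2,1,2)$, the surpluses again equal $\psi$.

To pass from the grid to the cake, fix a large constant $Q$, and define roundings
\[
r_\rho(x)=\big\lfloor Nx+(\rho+\tfrac12)/Q\big\rfloor,\qquad \rho=0,\dots,Q-1.
\]
Their jumps are all distinct, and are spaced $1/(NQ)$ apart. A \emph{team} consists of $Q$ squads with the same ballot. In squad $\rho$, each function $f$ or $g$ on the grid is composed with $r_\rho$, multiplied by $\lambda=1/(16N^2Q)$, and interpolated linearly within distance $1/(8NQ)$ of each jump. The resulting functions are $1$-Lipschitz and bounded by $1$, as required.

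\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Given $s$, draw a secret as in Lemma~\ref{lem:hide}. Form $T=\lfloor\gamma n\rfloor$ teams, each with its own independent copy and ballot. Add $40QT$ pins of each listed type, nominally split equally between their two groups. We choose the constant $\gamma>0$ so that pins and voters together number at most $\beta n/10$. We then take $\varepsilon$ so small that $\varepsilon<\beta/5$ and $\varepsilon n<\kappa QT/2$, where we may assume that $\kappa\le1$.

Fill each nominal group $j$ up to size $k_j$ with additive \emph{guards}. Half of them, up to rounding, have uniform density on the part $[1,2]$ of window $j-1$, and the others on the part $[-1,0]$ of window $j$. In groups $1$ and $m$, all guards use the one interval available. Each of these intervals has at least $\beta n/3$ guards.

Let $\psi_1,\dots,\psi_T$ be the ballots. We claim that if $T\ge Cs$ for a large constant $C$, then with probability at least $3/4$,
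\begin{equation}\label{eq:faithful}
\Big\|\frac1T\sum_{\tau=1}^T\psi_\tau-\kappa F\Big\|\le\frac\kappa4
\qquad\text{at every grid point.}
\end{equation}
For $d=1$, Hoeffding's inequality and a union bound over the $2^{O(s)}$ items show that, with this probability, no item is erased from more than $T/20$ copies. Then \eqref{eq:faithful} follows from (b). For $d=2$, property (b) shows that, given the secret, $\mathbb E\psi_\tau$ is within $8p\kappa$ of $\kappa F$. We apply Hoeffding's inequality at each of the $2^{O(s)}$ grid points.

Assume \eqref{eq:faithful}, and assume that $\delta\le c/N^2$ for a small constant $c>0$. Consider a good partition. Move each of the at most $\varepsilon n$ dissatisfied players to a piece she accepts. Now everybody accepts her piece, and at every cut the surplus of the whole population is at most $\varepsilon n$ in absolute value.

\emph{The guards keep the cuts in their windows.} Suppose that cut $j$ is more than $\delta$ to the right of the point $2$ of window $j$. Then all guards in windows $1,\dots,j$ accept only pieces to its left. The surplus is at least $\beta n/3-\beta n/10>\varepsilon n$, a contradiction. Similarly, the cut is not more than $\delta$ to the left of the point $-1$. Hence all partitions within $\delta$ of ours are regular.

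Let $P_j$ be the surplus of the pins and voters at cut $j$. The only guards who can contribute a surplus there are those in window $j$. If $x_j>0$, those nominally on the left stay on the left. If $x_j<1$, those nominally on the right stay on the right. Therefore
\begin{equation}\label{eq:pressure}
x_j>0\ \Longrightarrow\ P_j\le\varepsilon n,
\qquad
x_j<1\ \Longrightarrow\ P_j\ge-\varepsilon n.
\end{equation}

\emph{The pins' scores are $O(\delta)$.} The score of a pin of type $(j,j+1)$ is a positive multiple of $x_j$ minus a number in $[0,1]$. If it exceeds a suitable constant times $\delta$, then $x_j>0$ and these pins accept only piece $j$. As there are at most $8QT$ voters, $P_j\ge20QT-8QT>\varepsilon n$, contrary to \eqref{eq:pressure}. Negative scores are handled symmetrically.

\emph{The voters point to a critical cell.} Apply $r_\rho$ to the main coordinates to obtain a grid point $z_\rho$. The points $z_0,\dots,z_{Q-1}$ are corners of one cell, which can be read off from the partition. For all but at most two values of $\rho$, each main coordinate is at least $1/(4NQ)$ from the jumps of $r_\rho$. In such a squad, each voter's intended choice wins by a margin of at least $\lambda/2$. The pins' scores and the tolerance disturb this margin by only $O(\delta)$. If $c$ is small enough, she accepts only the intended piece.

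Consequently, the vector of the $P_j$ at the main cuts is
\[
\sum_{\rho}\sum_\tau\psi_\tau(z_\rho)+O(T)=\kappa QT\,(\overline F+e),
\qquad\text{where }\overline F=\frac1Q\sum_\rho F(z_\rho).
\]
The constant in $O(T)$ is absolute, so \eqref{eq:faithful} gives $\|e\|\le1/2$ if $Q$ is large enough. If the $r$th main coordinate is positive, then \eqref{eq:pressure} yields $\overline F_r<1$. If it is zero, then $\overline F_r\le0$ because $F$ is a pattern. In the same way, $\overline F_r>-1$. Thus the cell is critical.

Finally, an interview reveals at most the copy and ballot of one team. Given the secret, the teams are independent and identically distributed, and each ballot is drawn from its copy alone. So a manager who conducts $s$ interviews, even adaptively, can be simulated from $s$ copies. By Lemma~\ref{lem:hide}(c), she announces a good partition with probability at most $1/4+1/4<2/3$, and this bound must hold for some fixed population.

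We needed only $T\ge Cs$ and $\delta\le c/N^2$. By Lemma~\ref{lem:hide}(a), both hold whenever $s$ is at most a small constant times $\min\{n,\log\log(1/\delta)\}$ if $d=1$, or $\min\{n,\log(1/\delta)\}$ if $d=2$.
\end{proof}

\section{Concluding Remarks.}

The poll determines only the cuts. To form the groups, the manager must still hear from the players, but each of them now needs only to say which of the $m$ announced pieces she accepts.

Theorem~\ref{thm:main} leaves one case open for additive valuations. With five groups, our bounds place the order of the poll size between $\min\{n,\log\log(1/\delta)\}$ and $\min\{n,\log(1/\delta)\}$. The three-way voters in case 6 are not additive, since they keep the value of piece 3 fixed while its ends move through cake that matters to them. We do not know whether additive players can replace them.

We have also made no attempt to optimize the dependence on $\varepsilon$ and $m$. In particular, when $\delta=0$ and there are at least three groups, it would be interesting to know exactly what fraction of the players must be asked.

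\end{document}
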